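# Tangent Spaces and Efficiency Bounds of Graphical Markov Models without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) assumptions can make estimation more precise, and the gain is governed by the tangent space of the model. Phung and Shpitser (2026) state that the tangent space of a model defined by several CIs is the intersection $\mathcal S$ of the tangent spaces of the individual CIs. They leave the efficient influence function open.

We show that this identity can fail at a strictly positive law. For an undirected graph, it holds at all laws exactly when the graph is chordal.

We then prove a replacement that needs no positivity, boundedness or smoothness of the density. At every law, $\mathcal S$ is the set of limits of scores at nearby laws. At a generic law, it is the tangent space itself. The result covers all undirected graphs and chain graphs, and all acyclic directed mixed graphs under a condition on the state spaces that cannot be dropped.

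As applications, we find all influence functions that depend continuously on the law. We also show that projection onto $\mathcal S$ gives a local minimax lower bound, which is exact for smooth functions of bounded means when the conditioning variables are discrete.

## 1 Introduction

An analyst who assumes that some variables are conditionally independent can often estimate a target parameter with smaller variance. Semiparametric theory measures this gain through the tangent space $\mathcal T$ of the model. The influence functions (IFs) of the target form a translate of $\mathcal T^\perp$, and the one of least variance lies in $\mathcal T$ (Bickel et al., 1993; van der Vaart, 1998; Tsiatis, 2006).

For a directed acyclic graph (DAG), the likelihood factors into freely varying conditional densities, and $\mathcal T$ is known (Rotnitzky and Smucler, 2020; Bhattacharya et al., 2022). For undirected graphs (UGs), chain graphs (CGs) and acyclic directed mixed graphs (ADMGs), the constraints overlap. Each constraint has its own tangent space $\mathcal T_i$, and $\mathcal T$ is contained in $\mathcal S=\bigcap_i\mathcal T_i$. The reverse inclusion is harder, because it requires submodels that obey all the constraints at once.

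Phung and Shpitser (2026, Theorem 3), building on van der Laan and Robins (2003, Lemma 1.7), state that $\mathcal T=\mathcal S$ and $\mathcal T^\perp=\sum_i\mathcal T_i^\perp$ in every Markov model. They leave open the efficient IF and the limit of an iteration that reduces the variance of an IF. For nested Markov models, Nabi et al. (2026) treat one constraint and leave the reverse inclusion open for several. Wei (2026) determines the tangent space of nested models at strictly positive laws on finite state spaces.

In this paper we correct the theorem of Phung and Shpitser and prove the corrected form for arbitrary densities in graphical models.

- Their identity fails at a strictly positive law for every non-chordal UG, including the undirected square that they use as an example. Taking the closure of the sum does not repair it (Theorem 2).
- At every law, $\mathcal S$ is the set of limits of scores at nearby laws, and $\mathcal T=\mathcal S$ on a dense $G_\delta$ set of laws (Theorem 3).
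- The closure of their sum describes exactly the IFs that vary continuously with the law. Their iteration, run cyclically, converges to the best of these. Its variance is a local minimax bound, which can exceed the classical efficiency bound by any factor (Theorems 5 and 6).

## 2 Preliminaries

### 2.1 Markov Models

Let $V$ be finite. For $v\in V$, let $X_v$ take values in a standard Borel space $\mathcal X_v$ with a reference probability measure $\mu_v$. A $\sigma$-finite reference measure can always be replaced by an equivalent probability measure. Each law $P$ has a density $p$ relative to $\mu=\bigotimes_v\mu_v$, with margins $p_A$. Densities may vanish and may be unbounded. Laws are metrized by the Hellinger distance $d_H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\mu)}$.

A *Markov model* $\mathscr P$ consists of all laws that satisfy a list of CIs $\mathbf X_i\perp\mathbf Y_i\mid\mathbf Z_i$, $i=1,\dots,K$. A CI holds exactly when the joint density of its variables has the form $a(\mathbf x,\mathbf z)b(\mathbf y,\mathbf z)$. A *graphical model* is defined by one of the following global Markov properties, or by a list that generates it through the semigraphoid axioms.

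- **CGs and UGs.** A set is anterior if it contains the parents and neighbors of its vertices. We require $\mathbf X\perp\mathbf Y\mid\mathbf Z$ whenever $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in the moral graph of an anterior set containing all three (Frydenberg, 1990).
- **ADMGs.** A set $A$ is ancestral if it contains the parents of its vertices. Let $\mathcal D(A)$ be its set of districts, that is, its components under bidirected edges. The augmented graph of $A$ joins two vertices when both lie in $D\cup\operatorname{pa}(D)$ for some $D\in\mathcal D(A)$. We require $\mathbf X\perp\mathbf Y\mid\mathbf Z$ whenever $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in the augmented graph of an ancestral set containing all three. This is equivalent to m-separation (Richardson, 2003).

We call a list *block-recursive* if $V$ has an ordered partition $\tau_1,\dots,\tau_J$ with the following property. Writing $V_j=\tau_1\cup\dots\cup\tau_j$, each CI has $\mathbf X\subseteq\tau_j$ and $\mathbf X\cup\mathbf Y\cup\mathbf Z=V_j$ for some $j$. Such a list need not come from a graph.

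### 2.2 Semiparametric Inference

Let $\mathcal H(P)$ be the space of mean-zero functions in $L^2(P)$. We call $s\in\mathcal H(P)$ a *score* at $P\in\mathscr P$ if there are $Q_n\in\mathscr P$ and $t_n\downarrow0$ with

$$\frac{\sqrt{q_n}-\sqrt p}{t_n}\longrightarrow\tfrac12 s\sqrt p\quad\text{in }L^2(\mu).\tag{1}$$

This includes the score of every submodel that is differentiable in quadratic mean. The *tangent space* $\mathcal T(P)$ is the closed linear span of the scores. A *bounded submodel* is a family $p\ell_t$ in $\mathscr P$, defined for $t$ near $0$, such that $\|\ell_t-1-ts\|_\infty=O(t^2)$ for a bounded $s$. It is differentiable in quadratic mean with score $s$.

A function $\varphi\in\mathcal H(P)$ is an IF of a real parameter $\psi$ at $P$ if $(\psi(Q_n)-\psi(P))/t_n\to E_P[\varphi s]$ whenever (1) holds.

If $\mathbf X\perp\mathbf Y\mid\mathbf Z$ under $P$, then

$$\Pi_{\mathbf X,\mathbf Y\mid\mathbf Z}h=E[h\mid\mathbf X,\mathbf Y,\mathbf Z]-E[h\mid\mathbf X,\mathbf Z]-E[h\mid\mathbf Y,\mathbf Z]+E[h\mid\mathbf Z]$$

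is an orthogonal projection in $L^2(P)$. Write $\Pi_i^P$ for the projection belonging to the $i$th CI. Its kernel $\mathcal T_i(P)$ in $\mathcal H(P)$ is the tangent space of that CI alone (Phung and Shpitser, 2026, Lemma 1). Put $\mathcal S(P)=\bigcap_i\mathcal T_i(P)$. Its orthocomplement in $\mathcal H(P)$ is

$$\mathcal S(P)^\perp=\overline{\Big\{\sum_{i=1}^K\Pi_i^Ph_i:\ h_1,\dots,h_K\in\mathcal H(P)\Big\}}.\tag{2}$$

To compare functions at different laws, write $(Q_n,s_n)\to(P,f)$ when $\sqrt{q_n}\to\sqrt p$ and $s_n\sqrt{q_n}\to f\sqrt p$ in $L^2(\mu)$. This is convergence in a metric. The *limiting tangent set* is

$$\mathcal T^*(P)=\{f:\ (Q_n,s_n)\to(P,f)\text{ for some }Q_n\in\mathscr P\text{ and scores }s_n\text{ at }Q_n\}.$$

Tangent cones defined by sequences, and their limits, are standard tools of set-valued analysis (Aubin and Frankowska, 1990).

**Lemma 1.** *The following hold in every Markov model.*

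*(a) A function $f\in\mathcal H(P)$ lies in $\mathcal T_i(P)$ if and only if $E[f\mid\mathbf X_i,\mathbf Y_i,\mathbf Z_i]=a(\mathbf X_i,\mathbf Z_i)+b(\mathbf Y_i,\mathbf Z_i)$ for some measurable real $a,b$. Closing the list under the semigraphoid axioms does not change $\mathcal S(P)$.*

*(b) $\mathscr P$ is a complete metric space, and $Q\mapsto\sqrt q\,\Pi_i^Qh$ is continuous for every bounded $h$.*

*(c) Suppose $Q_n\in\mathscr P$, $t_n\downarrow0$, and $(\sqrt{q_n}-\sqrt p)/t_n$ converges weakly to $a$. Then $2a/\sqrt p$, defined on $\{p>0\}$, lies in $\mathcal S(P)$.*

*(d) Both $\mathcal T(P)$ and $\mathcal T^*(P)$ are contained in $\mathcal S(P)$.*

Full proofs of all results are in the Appendix.

## 3 The Tangent Space of an Undirected Graph Model

### 3.1 A Worked Example: the Undirected Square

Consider the cycle $X_1-X_2-X_3-X_4-X_1$. We construct a law at which a first-order perturbation must double along a sequence of increasingly rare states.

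**The states.** For each *level* $k\ge0$, take three *points* $a_k,b_k,c_k$. Attach to them vectors indexed by the *colors* $0,1,2$:

$$\beta_{a_k}=(0,2^k,0),\qquad\beta_{b_k}=(0,0,-2^k),\qquad\beta_{c_k}=(0,2^k,-2^k).$$

A *link* of level $k$ is a tuple $e=(w,w',i,j)$ such that $(w,w',\{i,j\})$ is one of

$$\begin{gathered}(a_k,c_k,\{0,1\}),\quad(b_k,c_k,\{0,2\}),\quad(a_k,a_{k+1},\{0,2\}),\\(b_k,b_{k+1},\{0,1\}),\quad(c_k,a_{k+1},\{1,2\}),\quad(c_k,b_{k+1},\{1,2\}).\end{gathered}\tag{3}$$

Both orders of $i,j$ are included. Every link satisfies $\beta_w(j)-\beta_w(i)=\beta_{w'}(j)-\beta_{w'}(i)$.

Let $X_1$ be a color, $X_2$ a link or an extra symbol $\circ$, $X_3$ a link, and $X_4$ a link or a point. Colors and $\circ$ have level $0$.

**The law.** Put $\delta=3/5$. Let the mass function $p$ be proportional to the product of the following four edge weights. Here $e=(w,w',i,j)$ is a link of level $k$, and $x$ is any color.

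| Edge | Listed pairs and their weights |
|---|---|
| $(X_1,X_2)$ | $(x,\circ)$, $(i,e)$, $(j,e)$: weight $1$ |
| $(X_2,X_3)$ | $(e,e)$: weight $\delta^k$; $(\circ,e)$: weight $\delta^{2k}$ |
| $(X_3,X_4)$ | $(e,e)$: weight $1$; $(e,w)$, $(e,w')$: weight $\delta^k$ |
| $(X_1,X_4)$ | $(i,e)$, and $(x,v)$ for any point $v$: weight $1$ |

Every unlisted pair has weight $\delta^{3l}$, where $l$ is the larger of its two levels. The *main cells* of $e$ are

$$(i,e,e,e),\qquad(i,\circ,e,e),\qquad(x,e,e,v)\quad\text{for }x\in\{i,j\},\ v\in\{w,w'\}.$$

Their weights lie between $\delta^{2k}$ and $\delta^k$. The cells $(x,\circ,e,v)$ with $v\in\{w,w'\}$ have weight $\delta^{3k}$.

**The function.** Let $f=f_{12}+f_{34}+f_{14}$, where

- $f_{12}(j,e)=\beta_w(i)-\beta_w(j)$,
- $f_{34}(e,v)=-\beta_v(i)$ for $v\in\{w,w'\}$,
- $f_{14}(x,v)=\beta_v(x)$ for every point $v$,

and all other values are zero. Then $f$ vanishes on every main cell.

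The Appendix shows that $p$ is well defined and that $f-E_Pf\in\mathcal S(P)$. It also gives a continuous linear functional that vanishes on all scores but not on $f-E_Pf$. The construction extends to any chordless cycle.

**Theorem 2.** *Let $\mathcal G$ be a UG. If $\mathcal G$ is chordal, then $\mathcal T(P)=\mathcal S(P)$ at every law in its model, on all state spaces. Otherwise, there are countable state spaces and a strictly positive law $P$ in its model with $\mathcal T(P)\ne\mathcal S(P)$. At that law, $\mathcal T(P)^\perp$ is strictly larger than the space (2).*

### 3.2 Obstacles to a General Characterization

The argument of Phung and Shpitser uses the path $p(1+tf)$ for $f\in\mathcal S(P)$. In general this path obeys the CIs only to first order. For $X\perp Y$ and $f=a(X)+b(Y)$, it lacks the term $t^2ab$. Theorem 2 shows that, with several CIs, it may be impossible to correct the path. In addition, a sum of closed subspaces need not be closed, so we keep the closure in (2).

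A theorem valid at all laws must therefore take a different form. We will move the law slightly before constructing a submodel through it.

## 4 The Limiting Tangent Set of a Graphical Model

### 4.1 A Worked Example: the Bell Scenario

The ADMG $A\to C\leftrightarrow D\leftarrow B$ imposes $A\perp(B,D)$ and $B\perp(A,C)$. We would like to perturb $p(c\mid a)$, $p(d\mid b)$ and $p(c,d\mid a,b)$ separately. This is impossible as long as the first two are margins of the third.

Now erase each of $C$ and $D$ independently with probability $\varepsilon$, and write $*$ for an erased value. For any bounded $h_C(a,c)$, $h_D(b,d)$ and $h_{CD}(a,b,c,d)$, put

$$\begin{gathered}r_C=(1-\varepsilon)p(c\mid a)(1+th_C),\qquad r_D=(1-\varepsilon)p(d\mid b)(1+th_D),\\r_{CD}=(1-\varepsilon)^2p(c,d\mid a,b)(1+th_{CD}).\end{gathered}$$

Given $(a,b)$, assign the following densities.

| Outcome | Density | Value at $t=0$ |
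|---|---|---|
| $(c,d)$ | $r_{CD}$ | $(1-\varepsilon)^2p(c,d\mid a,b)$ |
| $(c,*)$ | $r_C-\int r_{CD}\,d\mu_D$ | $\varepsilon(1-\varepsilon)p(c\mid a)$ |
| $(*,d)$ | $r_D-\int r_{CD}\,d\mu_C$ | $\varepsilon(1-\varepsilon)p(d\mid b)$ |
| $(*,*)$ | $1-\int r_C-\int r_D+\iint r_{CD}$ | $\varepsilon^2$ |

The margin of the first coordinate does not involve $b$, and that of the second does not involve $a$. Both CIs therefore hold exactly. Each entry changes by a relative amount $O(t/\varepsilon^2)$, so it stays nonnegative for small $t$, whatever $p$ is. Erasure has made the three perturbations free.

The table is a version of the Möbius parameterization of discrete models (Drton and Richardson, 2008; Evans and Richardson, 2014). Here the reference state is an erasure, and this is what makes assumptions on $p$ unnecessary.

### 4.2 Main Result

In a general ADMG, erasing a vertex will also erase its descendants. A vertex with children then needs a rarely used part of its state space in which to record the erasure. We use the following condition, where a vertex counts as its own descendant.

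> **(R)** If $v$ has a child and is a descendant of an endpoint of a bidirected edge, then $\mu_v$ is not concentrated on a finite set.

Condition (R) concerns the state spaces and places no restriction on the law. It is vacuous for DAGs, for bidirected graphs and for the Bell scenario. It holds for every ADMG whose variables are continuous or range over $\mathbb N$.

**Theorem 3.** *Let $\mathscr P$ be the model of a UG, a CG, a block-recursive list, or an ADMG satisfying (R).*

*(a) At every $P\in\mathscr P$, we have $\mathcal T^*(P)=\mathcal S(P)$. Hence*

$$\mathcal T^*(P)^\perp=\overline{\Big\{\sum_{i=1}^K\Pi_i^Ph_i:\ h_1,\dots,h_K\in\mathcal H(P)\Big\}}.$$

*Moreover, for each $f\in\mathcal S(P)$ there is a sequence $(Q_n,s_n)\to(P,f)$ in which $s_n$ is the score of a bounded submodel through $Q_n$.*

*(b) On a dense $G_\delta$ subset of $\mathscr P$, every element of $\mathcal S(P)$ is a score in the sense of (1). At these laws $\mathcal T(P)=\mathcal S(P)$.*

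*Proof sketch.* For block-recursive lists, which include the CG models, we round each variable to random representatives of the cells of a fine partition. This preserves the CIs and their linearizations, and makes $f$ bounded. An exponential tilt then gives the submodel. For ADMGs, we extend the erasure construction to all ancestral sets. Part (b) follows from (a) by a Baire category argument. See Appendix C. ∎

Part (a) does not extend to all lists on all state spaces, and (R) cannot be dropped.

**Proposition 4.** *There are an ADMG with binary variables and a law $P$ in its model such that $\mathcal T^*(P)\ne\mathcal S(P)$.*

## 5 Applications

Let $\mathscr P$ be as in Theorem 3, and let $\psi$ be defined on a neighborhood of $P$ in $\mathscr P$. A *continuous IF* is a choice of an IF $\varphi_Q$ at each law $Q$ of this neighborhood such that $Q\mapsto\varphi_Q\sqrt q$ is continuous in $L^2(\mu)$.

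We assume that $\psi$ has a continuous IF $\varphi$. Every smooth function of finitely many means of bounded functions has one. An example is the conditional mean $E[D\mid A=a_0]$, when $D$ is bounded and $P(A=a_0)>0$.

### 5.1 The Class of Influence Functions

By Theorem 2, adding the space (2) to one IF can miss some IFs. The missed ones are exactly those that cannot be extended continuously to nearby laws.

**Theorem 5.** *The values at $P$ of the continuous IFs of $\psi$ are exactly the functions $\varphi_P+\xi$ with $\xi$ in the space (2).*

### 5.2 Efficiency

The function of least variance in Theorem 5 is the projection $\varphi^*$ of $\varphi_P$ onto $\mathcal S(P)$. We compare its variance with two quantities. The classical efficiency bound $\mathrm{EB}(Q)$ is the squared norm of the projection of $\varphi_Q$ onto $\mathcal T(Q)$. The local minimax risk for $n$ independent observations is

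$$\mathrm{MR}(P)=\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat\psi_n}\ \sup_{Q\in\mathscr P,\ d_H(Q,P)<r}nE_Q\big(\hat\psi_n-\psi(Q)\big)^2.$$

The infimum runs over all estimators, so $\mathrm{MR}(P)$ does not depend on any definition of the tangent space.

**Theorem 6.**

*(a) Let $\varphi_0=\varphi_P$ and $\varphi_m=\varphi_{m-1}-\Pi^P_{i_m}\varphi_{m-1}$, where $i_m$ cycles through $1,\dots,K$. Then $\varphi_m\to\varphi^*$ in $L^2(P)$.*

*(b) We have*

$$\mathrm{MR}(P)\ \ge\ \|\varphi^*\|_P^2\ =\ \lim_{r\downarrow0}\ \sup_{Q\in\mathscr P,\ d_H(Q,P)<r}\mathrm{EB}(Q).$$

*(c) Suppose $\psi$ is a $C^2$ function of finitely many means of bounded functions, and each $\mathbf Z_i$ is empty or takes countably many values. Then $\mathrm{MR}(P)=\|\varphi^*\|_P^2$.*

The iteration in (a) is that of Phung and Shpitser (2026, Theorem 4), and its convergence is a direct case of Halperin's (1962) theorem. Alternating projections have long been used in efficiency theory (Bickel et al., 1991, 1993), and Nabi et al. (2026) suggest them for nested models. The new content is the statistical meaning of the limit.

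At the generic laws of Theorem 3(b), $\varphi^*$ is the classical efficient IF. At other laws the classical bound can be far too small. Take the law of Theorem 2 and $\psi(Q)=E_Qh$. Let bounded functions $h$ approach a unit vector in $\mathcal S(P)\cap\mathcal T(P)^\perp$. Then $\mathrm{EB}(P)\to0$, whereas $\mathrm{MR}(P)\to1$ by (c).

## 6 Conclusion

The linearized CIs of a graphical model need not describe its tangent space at a given law. For the models of Theorem 3 they do so generically, and at every law they describe the limits of scores. This determines the continuous IFs and gives a local minimax bound without assumptions on the density.

We have not treated Verma constraints. ADMGs that violate (R) are also outside Theorem 3, although their strictly positive laws on finite state spaces are covered by Evans and Richardson (2014). We obtain $\varphi^*$ as a limit rather than in closed form, and we do not claim that the minimax bound is attained when a conditioning variable is continuous.

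# Appendix

## A Proofs in Section 2

**Proof of Lemma 1.** (a) If $\Pi_i^Pf=0$, the representation is immediate. Conversely, given $\mathbf Z_i=\mathbf z$, the variables $\mathbf X_i,\mathbf Y_i$ are independent and $a+b$ is integrable, for almost every $\mathbf z$. By Fubini's theorem, $a$ and $b$ are then separately integrable given $\mathbf z$. The four terms of $\Pi_i^Pf$ therefore cancel.

If $\mathbf X\perp\mathbf{YW}\mid\mathbf Z$, expanding the definitions gives

$$\Pi_{\mathbf X,\mathbf{YW}\mid\mathbf Z}=\Pi_{\mathbf X,\mathbf Y\mid\mathbf Z}+\Pi_{\mathbf X,\mathbf W\mid\mathbf{YZ}}.$$

All three operators are orthogonal projections. The left side thus annihilates $f$ exactly when both terms on the right do. Together with symmetry, these are the semigraphoid axioms.

(b) For $A\subseteq V$, choose conditional densities given $x_A$ that integrate to one for every $x_A$. Then

$$\sqrt{q_A}\Big(\sqrt{q(\cdot\mid x_A)}-\sqrt{p(\cdot\mid x_A)}\Big)=(\sqrt q-\sqrt p)+\sqrt{p(\cdot\mid x_A)}\,(\sqrt{p_A}-\sqrt{q_A}).$$

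The right side has norm at most $2d_H(P,Q)$. The $L^1$ distance of two densities is at most twice their Hellinger distance, so

$$E_Q\|q(\cdot\mid X_A)-p(\cdot\mid X_A)\|_1^2\le16\,d_H(P,Q)^2.\tag{4}$$

Hence $Q\mapsto\sqrt q\,E_Q[h\mid X_A]$ is Lipschitz with constant $5\|h\|_\infty$. This gives the continuity claim.

A CI says that $E_Q[h\mid\mathbf Y,\mathbf Z]=E_Q[h\mid\mathbf Z]$ for all bounded $h(\mathbf X)$. It is therefore a closed condition, as also shown by Lauritzen (2024). So $\mathscr P$ is complete.

(c) Put $s=2a/\sqrt p$. Fix one CI and a bounded $h(\mathbf x,\mathbf y,\mathbf z)$. A bounded version of $\Pi_i^Ph$ is

$$\xi(\mathbf x,\mathbf y,\mathbf z)=\iint h(\mathbf x',\mathbf y',\mathbf z)\,(\delta_{\mathbf x}-P_{\mathbf X\mid\mathbf z})(d\mathbf x')\,(\delta_{\mathbf y}-P_{\mathbf Y\mid\mathbf z})(d\mathbf y').$$

For $Q\in\mathscr P$,

$$E_Q[\xi\mid\mathbf z]=\iint h\,d(Q_{\mathbf X\mid\mathbf z}-P_{\mathbf X\mid\mathbf z})\,d(Q_{\mathbf Y\mid\mathbf z}-P_{\mathbf Y\mid\mathbf z}).$$

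By (4), $|E_Q\xi|\le16\|h\|_\infty d_H(P,Q)^2$. Weak convergence gives $d_H(P,Q_n)=O(t_n)$, so $E_{Q_n}\xi=O(t_n^2)$. On the other hand, for every bounded $g$,

$$\frac{E_{Q_n}g-E_Pg}{t_n}=\int g\,(\sqrt{q_n}+\sqrt p)\frac{\sqrt{q_n}-\sqrt p}{t_n}\,d\mu\longrightarrow E_P[gs].\tag{5}$$

Taking $g=1$ and $g=\xi$ gives $E_Ps=E_P[\xi s]=0$. The functions $\xi$ are dense in the range of $\Pi_i^P$, so $s\in\mathcal T_i(P)$.

(d) By (c), scores at $Q$ lie in $\mathcal S(Q)$, which proves the first inclusion. By (b), the identities $E_{Q_n}s_n=0$ and $E_{Q_n}[s_n\Pi_i^{Q_n}h]=0$, for bounded $h$, pass to the limit when $(Q_n,s_n)\to(P,f)$. This proves the second. ∎

## B Proofs in Section 3

**Proof of Theorem 2.** A chordal UG has the same separations as a DAG (Lauritzen, 1996), so the first claim is the known DAG case. Indeed, $f\in\mathcal S(P)$ telescopes into the sum of the functions $E[f\mid X_v,X_{\operatorname{pa}(v)}]-E[f\mid X_{\operatorname{pa}(v)}]$. Approximate each by a bounded $h_v(x_v,x_{\operatorname{pa}(v)})$ with conditional mean zero. Then $p\prod_v(1+th_v)$ is a bounded submodel with score $\sum_vh_v$.

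Now let $\mathcal G$ have a chordless cycle of length at least four. Use three consecutive vertices as $X_4,X_1,X_2$ in Section 3.1. The rest of the cycle is a path that takes the place of $X_3$, and each of its vertices takes links as values. On its internal edges, list the pairs $(e,e)$ with weight $1$. Let the variables off the cycle be independent fair bits.

The notation $(x,y,e,w)$ now means that every vertex of this path equals $e$ and every variable off the cycle equals $0$. On these cells, every law in the model obeys the cross-product identities of

$$X_1\perp X_3\mid X_2,X_4,\qquad X_2\perp X_4\mid X_1,X_3.\tag{6}$$

In this proof $p$ and $q$ are mass functions, and $C$ denotes constants depending only on the graph.

*Step 1: the law exists and $f-E_Pf\in\mathcal S(P)$.* Consider a configuration of the cycle whose largest level is $k\ge2$. All weights are at most one. If an unlisted pair contains a state of level at least $k-1$, the configuration has weight at most $\delta^{3(k-1)}$.

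Suppose there is no such pair. A state of level $k$ either lies on the $X_3$ path or forms a listed pair with an end of it. So some vertex of the path is a link $e$ of level at least $k-1$, and then the whole path equals $e$. It follows that $X_2\in\{e,\circ\}$, that $X_4\in\{e,w,w'\}$, and that both pairs containing $X_1$ are listed. The configuration is therefore a main cell or has the form $(x,\circ,e,v)$ with $v\in\{w,w'\}$.

Thus every configuration of largest level $k$ other than a main cell has weight at most $C\delta^{3k}$. There are polynomially many of these in $k$, and $|f|\le C2^k$ on them. The weights of the main cells are summable, and $f$ vanishes there. Since $4\delta^3<1$, the law $P$ is well defined and $f\in L^2(P)$.

The law is strictly positive and factorizes over edges, so it lies in the model. Every separation in $\mathcal G$ can be enlarged to one that involves all vertices. Since $f$ is a sum of edge functions, Lemma 1(a) gives $f-E_Pf\in\mathcal S(P)$.

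*Step 2: a linear functional.* Given vectors $\gamma_v\in\mathbb R^{\{0,1,2\}}$ indexed by points, put

$$m_k=\big[\gamma_{a_k}(1)+\gamma_{a_k}(2)-2\gamma_{a_k}(0)\big]-\big[\gamma_{b_k}(1)+\gamma_{b_k}(2)-2\gamma_{b_k}(0)\big].$$

Define the discrepancy of a link as $\gamma_{w'}(j)-\gamma_{w'}(i)-\gamma_w(j)+\gamma_w(i)$. Let $\theta_1,\dots,\theta_6$ be the discrepancies of the links in (3), in that order and with $i<j$. Direct expansion gives

$$m_{k+1}=2m_k+\eta_k,\qquad\eta_k=2(\theta_1-\theta_2+\theta_3-\theta_4)-\theta_5-\theta_6.\tag{7}$$

For a function $u$ on cells, define $\eta_k(u)$ by the same formula, with the discrepancy of $e$ replaced by

$$\theta_e(u)=u(j,e,e,w')-u(i,e,e,w')-u(j,e,e,w)+u(i,e,e,w).$$

Fix a link $e_0$. Define $m_0(u)$ by taking $\gamma_v(x)=u(x,\circ,e_0,v)$ for $v\in\{a_0,b_0\}$, and call these six cells *initial*. Set

$$\Lambda_L(u)=m_0(u)+\sum_{k<L}2^{-k-1}\eta_k(u).$$

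The term $\eta_k$ involves only main cells of links of level $k$, so $|\eta_k(u)|\le C\delta^{-k}\|u\|_P$. Since $2\delta>1$, the functionals $\Lambda_L$ converge in norm to a continuous linear functional $\Lambda$ on $L^2(P)$. It vanishes on constants, and $\Lambda(f)=m_0(f)=2$.

*Step 3: a bound for laws in the model.* Let $Q$ lie in the model, possibly with zeros, and put $u=\log(q/p)$. Suppose $|u|\le1$ on the initial cells and on the main cells of all links of level at most $L$. We claim that

$$|\Lambda_L(u)|\le C(L+1)2^{-L}.\tag{8}$$

Let $e=(w,w',i,j)$ have level at most $L$, and let $v\in\{w,w'\}$. The second CI in (6) gives $q(i,\circ,e,v)>0$ and

$$u(i,\circ,e,v)=u(i,\circ,e,e)+u(i,e,e,v)-u(i,e,e,e)\in[-3,3].$$

Define

$$\gamma_v(x)=\log\frac{Q(X_1=x\mid X_2=\circ,X_4=v)}{P(X_1=x\mid X_2=\circ,X_4=v)},$$

where we also condition on the variables off the cycle being $0$. Then $\gamma_v(i)$ is finite. So is $\gamma_v(j)$, by the link with $i$ and $j$ exchanged. The first CI in (6), together with $q\le1$, gives

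$$\gamma_v(j)-\gamma_v(i)=u(j,\circ,e,v)-u(i,\circ,e,v)\le3-\log p(j,\circ,e,v)\le C(L+1).\tag{9}$$

Exchanging $i$ and $j$ bounds the absolute value. Each point is an endpoint of links of its own level with color pairs $\{0,1\}$ and $\{0,2\}$. Thus $\gamma_v$ is finite for all points of level at most $L$, and $|m_L|\le C(L+1)$.

The second CI in (6) also gives, for $x\in\{i,j\}$,

$$u(x,\circ,e,w')-u(x,\circ,e,w)=u(x,e,e,w')-u(x,e,e,w).$$

By the equality in (9), the discrepancy of $e$ is therefore $\theta_e(u)$. The first CI gives $m_0=m_0(u)$. Now (7) yields $\Lambda_L(u)=2^{-L}m_L$, which proves (8).

*Step 4: $\Lambda$ vanishes on scores.* Let $s,Q_n,t_n$ satisfy (1). Put $z_n=2(\sqrt{q_n/p}-1)$, so that $z_n/t_n\to s$ in $L^2(P)$. Fix $\rho\in(1/2,\delta)$, and choose $L=L_n$ with $\rho^{L+1}<t_n\le\rho^L$.

Let $F_n$ be the set of cells in the hypothesis of Step 3. Each has probability at least $\delta^{2L}/C$. Hence

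$$\max_{F_n}|z_n|\le C\delta^{-L}\|z_n\|_P=O\big((\rho/\delta)^L\big)\to0.$$

So $u_n=\log(q_n/p)=2\log(1+z_n/2)$ eventually satisfies that hypothesis, and $\|(u_n-z_n)1_{F_n}\|_P=o(t_n)$. Since $\Lambda_L$ uses only cells in $F_n$, we get $\Lambda_L(u_n)/t_n\to\Lambda(s)$. By (8),

$$|\Lambda_L(u_n)|/t_n=O\big((L+1)(2\rho)^{-L}\big)\to0.$$

Thus $\Lambda$ vanishes on $\mathcal T(P)$, while $\Lambda(f-E_Pf)=2$. ∎

## C Proofs in Section 4

By Lemma 1(d), Theorem 3(a) reduces to its last assertion. Fix $P\in\mathscr P$ and $f\in\mathcal S(P)$.

### C.1 Theorem 3(a) for Block-Recursive Lists, UGs and CGs

*Step 1: bounded $f$.* Let the list be block-recursive, and suppose $f$ is bounded. Put $f_j=E[f\mid X_{V_j}]$ and

$$\ell_t=\prod_{j=1}^J\frac{e^{tf_j}}{E[e^{tf_j}\mid X_{V_{j-1}}]}.$$

Then $p\ell_t$ is a density. Its $V_j$ margin is $p_{V_j}e^{tf_j}$ times a function of $x_{V_{j-1}}$.

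Consider a CI belonging to block $j$. Both $p_{V_j}$ and, by Lemma 1(a), $e^{tf_j}$ have the form $a(\mathbf x,\mathbf z)b(\mathbf y,\mathbf z)$. Also $V_{j-1}\subseteq\mathbf Y\cup\mathbf Z$. So the CI holds under $p\ell_t$. This is a bounded submodel with score $\sum_j(f_j-f_{j-1})=f$.

*Step 2: rounding one block.* It remains to approximate $(P,f)$ by pairs $(\tilde P,\tilde f)$ with $\tilde P\in\mathscr P$ and bounded $\tilde f\in\mathcal S(\tilde P)$. We sample representatives, as is done for graph limits (Lovász, 2012).

Suppose $p$ and $f$ depend on $x_{V_{j-1}}$ only through a finite partition. This is trivially true for $j=1$. We construct arbitrarily close pairs with the same property for $V_j$. After $J$ such steps, the function is bounded.

For each $v\in\tau_j$, take a refining sequence of finite partitions that generates the $\sigma$-field of $\mathcal X_v$. At stage $n$, draw independently one point from $\mu_v(\cdot\mid F)$ for each cell $F$ of positive measure. Let $\pi$ replace each coordinate in $\tau_j$ by the point drawn for its cell, and leave the other coordinates unchanged.

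If $x$ has law $\mu$ and is independent of the draws, then $\pi x$ has law $\mu$. Hence the preimage of any fixed null set is almost surely null. For $a\in L^2(\mu)$, let $a_n$ be its average over the stage-$n$ cells in the coordinates $\tau_j$. Since $a_n\circ\pi=a_n$, martingale convergence gives

$$E\|a\circ\pi-a\|^2\le4\|a-a_n\|^2\to0.$$

We can therefore choose a sequence of realizations $\pi$ such that

$$\sqrt p\circ\pi\to\sqrt p,\qquad(f\sqrt p)\circ\pi\to f\sqrt p\quad\text{in }L^2(\mu).\tag{10}$$

We also require null preimages for the finitely many null sets on which the factorizations of the margins, or the representations in Lemma 1(a), fail.

For each cell $F$ of the partition of $\mathcal X_{V_{j-1}}$ with $P(X_{V_{j-1}}\in F)>0$, define the constants

$$\alpha=\frac{\int_Fp\circ\pi\,d\mu}{\int_Fp\,d\mu},\qquad\kappa=\frac{\int_Ffp\,d\mu}{\int_Fp\,d\mu}-\frac{\int_F(fp)\circ\pi\,d\mu}{\int_Fp\circ\pi\,d\mu}.$$

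The integrals are over $\{x:x_{V_{j-1}}\in F\}$. On the other cells we may require $p\circ\pi=0$ almost everywhere, and we set $\alpha=1$ and $\kappa=0$. By (10), $\alpha\to1$ and $\kappa\to0$ on each of the finitely many cells. Put

$$\tilde p=(p\circ\pi)/\alpha,\qquad\tilde f=f\circ\pi+\kappa.$$

Then $(\tilde P,\tilde f)\to(P,f)$, and the new pair depends on $x_{V_j}$ only through a finite partition.

The choice of $\alpha$ and $\kappa$ preserves the $V_{j-1}$ margin and the conditional mean given $X_{V_{j-1}}$. So $\tilde p$ is a density, $\tilde f$ has mean zero, and all conditions belonging to earlier blocks still hold. For $l\ge j$,

$$\tilde p_{V_l}=(p_{V_l}\circ\pi)/\alpha,\qquad E_{\tilde P}[\tilde f\mid X_{V_l}]=E_P[f\mid X_{V_l}]\circ\pi+\kappa.$$

The map $\pi$ acts coordinatewise. For each CI of block $l$, both $\alpha$ and $\kappa$ are functions of $(\mathbf y,\mathbf z)$. The product form of the density and the additive form in Lemma 1(a) are therefore preserved. Hence $\tilde P\in\mathscr P$ and $\tilde f\in\mathcal S(\tilde P)$.

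*Step 3: chain graphs.* Order the chain components $\tau_1,\dots,\tau_J$ so that arrows point forward. Let $\operatorname{bd}(S)$ be the set of parents and neighbors of $S$ that lie outside $S$. The statements

$$S\perp V_j\setminus(S\cup\operatorname{bd}(S))\mid\operatorname{bd}(S),\qquad S\subseteq\tau_j,\tag{11}$$

form a block-recursive sublist of the global Markov property. So $f$ satisfies their linearizations. It suffices to check that (11) implies the global property without positivity.

After enlarging $\mathbf X$ and $\mathbf Y$, a separation is a partition $\mathbf X,\mathbf Y,\mathbf Z$ of an anterior set $U$ with no edge between $\mathbf X$ and $\mathbf Y$ in the moral graph of $U$. We induct on $|U|$.

Let $\tau$ be the last chain component in $U$, and let a prime denote removal of $\tau$. The set $\operatorname{pa}(\tau)$ is complete in the moral graph, so by symmetry we may assume it is disjoint from $\mathbf X$. Induction gives $\mathbf X'\perp\mathbf Y'\mid\mathbf Z'$. Statement (11) with $S=\tau$ gives $\mathbf X'\perp\tau\mid\mathbf Y',\mathbf Z'$. By contraction, weak union and decomposition, $\mathbf X'\perp\mathbf Y\mid\mathbf Z$.

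The boundary of $S=\mathbf X\cap\tau$ lies in $\mathbf Z$, so (11) also gives $S\perp\mathbf Y\mid\mathbf Z,\mathbf X'$. Contraction yields $\mathbf X\perp\mathbf Y\mid\mathbf Z$. UGs are a special case of CGs. ∎

### C.2 Theorem 3(a) for ADMGs

*Step 1: decomposition by districts.* Fix a topological order. Let $A$ be ancestral with last vertex $v$. Let $D$ be the district of $v$ in $A$, and put $M=(D\cup\operatorname{pa}(D))\setminus\{v\}$. Then $M$ separates $v$ from the rest of $A$ in the augmented graph. Since $P\in\mathscr P$ and $f\in\mathcal S(P)$,

$$p_A=p_{A\setminus v}\,p(x_v\mid x_M),\qquad E[f\mid X_A]-E[f\mid X_{A\setminus v}]=E[f\mid X_v,X_M]-E[f\mid X_M].$$

Repeat this for $A\setminus v$, and so on. The set $M$ used for a vertex is determined by that vertex and its district in the original set $A$. Grouping terms by district gives

$$p_A=\prod_{D\in\mathcal D(A)}r_D,\qquad E[f\mid X_A]=\sum_{D\in\mathcal D(A)}g_D\tag{12}$$

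for every ancestral $A$. Here $r_D\ge0$ and $g_D\in L^2(P)$ are functions of $x_{D\cup\operatorname{pa}(D)}$, and neither depends on $A$. The first identity is the district factorization of Tian and Pearl (2002).

Let $N$ be the set of vertices that are not descendants of an endpoint of a bidirected edge. It is ancestral. Each $v\in N$ is a district by itself, $r_{\{v\}}$ is a conditional density given the parents, and $g_{\{v\}}$ has conditional mean zero.

*Step 2: erasure.* Fix $\varepsilon\in(0,1)$, and define retention probabilities $w_v(x_v)$ as follows.

- If $v\in N$, let $w_v=1$.
- If $v\notin N$ has no children, let $w_v=1-\varepsilon$ and $R_v=\mathcal X_v$.
- Otherwise, (R) provides infinitely many disjoint sets of positive $\mu_v$-measure. Choose one, $R_v$, with $P(X_v\in R_v)\le\varepsilon$. Let $w_v=(1-\varepsilon)1\{x_v\notin R_v\}$.

Write $w_A=\prod_{v\in A}w_v$. Draw $X$ from $P$. Given $X$, flag the vertices independently with probabilities $1-w_v(X_v)$. Obtain $Y$ by replacing the values of the flagged vertices and all their descendants by $*$. Obtain $X'$ from $Y$ by replacing each $*$ by an independent draw from $\mu_v(\cdot\mid R_v)$.

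Vertices of $N$ are never erased, and $\Pr(X'\ne X)\le2|V|\varepsilon$. For $v\notin N$, give $\mathcal X_v\cup\{*\}$ the reference measure $\mu_v+\delta_*$.

*Step 3: a family of functions.* Choose bounded functions $h_D(x_{D\cup\operatorname{pa}(D)})$. They are arbitrary, except that $\int h_{\{v\}}r_{\{v\}}\,d\mu_v=0$ for $v\in N$. For ancestral $A$, put

$$\rho_A^t=\prod_{D\in\mathcal D(A)}r_Dw_D(1+th_D).$$

By (12), $\rho_A^t$ is integrable. Let $U$ be ancestral. For an outcome $y_U$, write

$$A=\{v\in U:y_v\ne*\},\qquad\partial_UA=\{v\in U\setminus A:\operatorname{pa}(v)\subseteq A\}.$$

Set $\bar q_U^t(y_U)=0$ if $A$ is not ancestral. Otherwise $A\cup B$ is ancestral for every $B\subseteq\partial_UA$, and we set

$$\bar q_U^t(y_U)=\sum_{B\subseteq\partial_UA}(-1)^{|B|}\int\rho^t_{A\cup B}(y_A,x_B)\,d\mu_B(x_B).\tag{13}$$

*Step 4: the margins are consistent.* Let $v\in U$ have no child in $U$. We show that integrating out $y_v$ takes $\bar q^t_U$ to $\bar q^t_{U\setminus v}$. Fix $y_{U\setminus v}$, with non-erased set $A$. If $A$ is not ancestral, then neither is $A\cup v$, and both sides vanish. Otherwise there are three cases.

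- Suppose $v\in N$. Then $v$ and its parents are not erased. Each term of $\bar q_U^t$ is the corresponding term of $\bar q_{U\setminus v}^t$ times $r_{\{v\}}(1+th_{\{v\}})$. This factor integrates to one.
- Suppose $v\notin N$ and $\operatorname{pa}(v)\not\subseteq A$. Only $y_v=*$ contributes, and $\partial_UA=\partial_{U\setminus v}A$.
- Suppose $v\notin N$ and $\operatorname{pa}(v)\subseteq A$. Then $\partial_UA=\partial_{U\setminus v}A\cup\{v\}$ and $\partial_U(A\cup v)=\partial_{U\setminus v}A$. The terms at $y_v=*$ with $v\in B$ cancel the integral over $y_v\ne*$. The remaining terms sum to $\bar q_{U\setminus v}^t$.

Every ancestral set is reached from $V$ by such deletions. Thus $\bar q_U^t$ is the $U$ margin of $\bar q^t=\bar q^t_V$. The total mass is $\bar q^t_\emptyset=1$.

*Step 5: each ancestral margin factorizes.* The indicator that $A$ is ancestral is a product over $v\in U$ of functions of $y_{\{v\}\cup\operatorname{pa}(v)}$. Suppose it equals one, and let $C\in\mathcal D(U)$.

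The sets $A\cap C$ and $\partial_UA\cap C$ are determined by $y_{C\cup\operatorname{pa}(C)}$. The districts of $A\cup B$ inside $C$ are the bidirected components of $(A\cup B)\cap C$. All parents of vertices of $A\cup B$ lie in $A$. So the factors of $\rho^t_{A\cup B}$ belonging to these districts depend only on $x_{B\cap C}$ and $y_{C\cup\operatorname{pa}(C)}$.

Both the integral and the sum in (13) therefore split into products over $C$. We assign the value zero to any of the resulting integrals that is not absolutely convergent. This is harmless, because for almost every such outcome another integral in the same product is zero. Hence

$$\bar q_U^t=\prod_{C\in\mathcal D(U)}F_C(y_{C\cup\operatorname{pa}(C)})\tag{14}$$

for some real functions $F_C$.

*Step 6: nonnegativity and the score.* Take $U=V$ and write $\partial A=\partial_VA$. By (12), for ancestral $A$,

$$\bar q^t(y)=p_A(y_A)w_A(y_A)\sum_{B\subseteq\partial A}(-1)^{|B|}E\Big[w_B\prod_{D\in\mathcal D(A\cup B)}(1+th_D)\Bigm|X_A=y_A\Big].\tag{15}$$

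The sum is a polynomial in $t$ with uniformly bounded coefficients. Its constant term is

$$W_A(y_A)=E\Big[\prod_{v\in\partial A}(1-w_v)\Bigm|X_A=y_A\Big]\in[\varepsilon^{|V|},1].$$

In Step 2, the non-erased set equals $A$ exactly when no vertex of $A$ is flagged and every vertex of $\partial A$ is flagged. So $\bar q^0$ is the density of $Y$.

The lower bound on $W_A$ shows that $\bar q^t\ge0$ for small $|t|$. It also shows that $\bar q^t=\bar q^0(1+tL(h)+O(t^2))$ uniformly, where $L(h)$ is the bounded function

$$L(h)(y)=\frac1{W_A(y_A)}\sum_{B\subseteq\partial A}(-1)^{|B|}E\Big[w_B\sum_{D\in\mathcal D(A\cup B)}h_D\Bigm|X_A=y_A\Big].$$

This formula makes sense for all $h_D\in L^2(P)$. Since $\bar q^0\le p_A$ on the outcomes with non-erased set $A$,

$$\|L(h)\|_{L^2(\bar q^0)}\le C_\varepsilon\sum_D\|h_D\|_P.\tag{16}$$

For $h=g$, the inner sum equals $E[f\mid X_{A\cup B}]$ by (12). Iterated expectation then gives

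$$L(g)(y)=\frac{E\big[f\prod_{v\in\partial A}(1-w_v)\mid X_A=y_A\big]}{W_A(y_A)}=E[f(X)\mid Y=y].\tag{17}$$

*Step 7: return to the original state spaces.* Apply the random map $Y\mapsto X'$ to $\bar q^t$, one coordinate at a time, and call the resulting density $q^t$. Each step preserves the form (14).

- If $v\notin N$ has no children, then $y_v$ occurs in just one factor $F$. Replace this factor by $F(x_v,\cdot)+F(*,\cdot)$.
- If $v\notin N$ has children, its non-erased values avoid $R_v$. For $x_v\in R_v$, substitute $y_v=*$ in every factor, and divide the factor of the district of $v$ by $\mu_v(R_v)$.

So every ancestral margin of $q^t$ factorizes over complete sets of its augmented graph. The factors can be taken nonnegative by passing to absolute values. Hence $q^t\in\mathscr P$.

The ratio $q^t/q^0$ is the conditional mean of $(\bar q^t/\bar q^0)(Y)$ given $X'$. Thus $q^t$ is a bounded submodel through the law $Q_\varepsilon$ of $X'$, with score $E[L(h)(Y)\mid X']$. Choose admissible bounded $h_D$ tending to $g_D$ in $L^2(P)$. By (16) and (17), these scores converge in $L^2(Q_\varepsilon)$ to

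$$s_\varepsilon=E[f(X)\mid X'].$$

*Step 8: removing the erasure.* As $\varepsilon\to0$, we have $\Pr(X'\ne X)\to0$. Hence $q_\varepsilon\to p$ and $s_\varepsilon q_\varepsilon\to fp$ in $L^1(\mu)$. Along a sequence, $s_\varepsilon\sqrt{q_\varepsilon}\to f\sqrt p$ almost everywhere on $\{p>0\}$.

Jensen's inequality gives $\|s_\varepsilon\sqrt{q_\varepsilon}\|\le\|f\|_P$. The convergence on $\{p>0\}$ is therefore also weak convergence in $L^2$, and

$$\|s_\varepsilon\sqrt{q_\varepsilon}-f\sqrt p\|^2\le2\|f\|_P^2-2\langle s_\varepsilon\sqrt{q_\varepsilon},f\sqrt p\rangle\to0.$$

So $(Q_\varepsilon,s_\varepsilon)\to(P,f)$ along this sequence. A diagonal choice among the scores of Step 7 completes the proof. ∎

### C.3 Theorem 3(b)

Let $\mathcal F$ be the set of rational simple functions over a countable algebra that generates the product $\sigma$-field. It is countable and dense in every $L^2(Q)$.

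For $h\in\mathcal F$, let $\sigma_h(Q)$ be the norm of the projection of $h$ onto $\mathcal S(Q)$. It is the infimum of $\|h-c-\sum_i\Pi_i^Qh_i\|_Q$ over constants $c$ and bounded $h_i$. By Lemma 1(b), $\sigma_h$ is upper semicontinuous.

Let $O_{h,m}$ consist of the $Q\in\mathscr P$ for which either $\sigma_h(Q)<1/m$, or some $Q'\in\mathscr P$ satisfies

$$0<d_H(Q,Q')<\frac1m,\qquad\frac{E_{Q'}h-E_Qh}{2d_H(Q,Q')}>\sigma_h(Q)-\frac1m.\tag{18}$$

By upper semicontinuity, $O_{h,m}$ is open.

It is also dense. Let $P\in\mathscr P$, and let $f$ be the projection of $h$ onto $\mathcal S(P)$. If $f=0$, then $P\in O_{h,m}$. Otherwise take $(Q_n,s_n)\to(P,f)$ from part (a). As $Q'$ tends to $Q_n$ along the submodel with $t\downarrow0$, the ratio in (18) tends to $E_{Q_n}[hs_n]/\|s_n\|_{Q_n}$. These numbers converge to $\sigma_h(P)\ge\limsup_n\sigma_h(Q_n)$. So $Q_n\in O_{h,m}$ for large $n$.

By Baire's theorem, $\bigcap_{h,m}O_{h,m}$ is a dense $G_\delta$. Let $P$ belong to it. Fix $h\in\mathcal F$ whose projection $f$ onto $\mathcal S(P)$ is nonzero. By (18), there are $Q_m\in\mathscr P$ with $t_m=2d_H(Q_m,P)\downarrow0$ and

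$$\liminf_m\frac{E_{Q_m}h-E_Ph}{t_m}\ge\|f\|_P.$$

The functions $(\sqrt{q_m}-\sqrt p)/t_m$ have norm $1/2$, so a subsequence has a weak limit $a$. By Lemma 1(c), $s=2a/\sqrt p$ lies in $\mathcal S(P)$, and $\|s\|_P\le1$. By (5), $E_P[fs]=E_P[hs]\ge\|f\|_P$. The Cauchy–Schwarz inequality forces $s=f/\|f\|_P$.

Hence the restriction of $a$ to $\{p>0\}$ already has norm $1/2$. It follows that $a=\frac12s\sqrt p$ and that the convergence is strong. So $s$ is a score.

The scores at $P$ form a closed cone, by rescaling $t_m$ and by a diagonal argument. This cone contains the projections of $\mathcal F$, which are dense in $\mathcal S(P)$. It therefore equals $\mathcal S(P)$. ∎

### C.4 Proposition 4

All variables take the values $\pm1$. Join $U_1,\dots,U_6$ by all bidirected edges except $U_1U_2$, $U_3U_4$ and $U_5U_6$. For each triple $(S_1,S_2,S_3)$ among

$$(U_1,U_2,U_6),\qquad(U_3,U_4,U_6),\qquad(U_4,U_5,U_6),$$

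add three new vertices $O_1,O_2,O_3$. Join them pairwise by bidirected edges, and add the arrows $S_l\to O_l$.

Under $P$, let $U_1,U_2,U_3$ be independent fair signs, and put $U_6=U_1U_2$, $U_4=U_3U_6$ and $U_5=U_3$. Each triple has product $1$ and pairwise independent fair entries. For each triple, let $O_1$ be a fresh fair sign, and define $O_2,O_3$ by $O_lO_{l+1}=S_l$, with indices modulo $3$.

The three nonadjacent pairs of $U$'s are independent, and these are the only disconnected subsets of the $U$'s. Given the $U$'s, the law of any subset of one group of $O$'s depends only on the parents of that subset. So every ancestral margin factorizes over districts, and $P\in\mathscr P$.

Let $f=U_1+U_2$. For an ancestral set $A$, the function $E[f\mid X_A]$ is the conditional mean given the $U$'s in $A$. It is additive for $\{U_1,U_2\}$ and zero for the other two nonadjacent pairs. In all other cases it depends on at most one district. By Lemma 1(a), $f\in\mathcal S(P)$.

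Now let $Q\in\mathscr P$ be close to $P$. Then $Q(O_lO_{l+1}\ne S_l\mid S_l,S_{l+1})<1/3$ for all values of $S_l,S_{l+1}$. The graph gives $(O_l,O_{l+1})\perp S_{l+2}\mid S_l,S_{l+1}$. So, given any value of the triple with positive probability, the three equations $O_lO_{l+1}=S_l$ hold together with positive probability. Multiplying them shows that $S_1S_2S_3=1$ almost surely.

Write $m_l=E_QU_l$. The three marginal independences now give

$$m_6=m_1m_2,\qquad m_6=m_3m_4,\qquad m_4=m_5m_6.$$

Thus $m_6(1-m_3m_5)=0$, and so $m_1m_2=0$ throughout a neighborhood of $P$ in $\mathscr P$.

Any sequence (1) at a law $Q$ in this neighborhood has a subsequence on which $m_1=0$ throughout or $m_2=0$ throughout. By (5), every score $s$ at $Q$ satisfies $E_Q[sU_1]\,E_Q[sU_2]=0$. This equation passes to $\mathcal T^*(P)$. Since $E_P[fU_1]=E_P[fU_2]=1$, we have $f\notin\mathcal T^*(P)$. ∎

## D Proofs in Section 5

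**Proof of Theorem 5.** Let $\varphi'$ be another continuous IF, and let $f\in\mathcal S(P)$. Take $(Q_n,s_n)\to(P,f)$ from Theorem 3. Then $E_{Q_n}[(\varphi'_{Q_n}-\varphi_{Q_n})s_n]=0$. By continuity, $E_P[(\varphi'_P-\varphi_P)f]=0$. Hence $\varphi'_P-\varphi_P\in\mathcal S(P)^\perp$.

Conversely, let $\xi\in\mathcal S(P)^\perp$. By (2), we can write $\xi=\sum_m\xi_m$ with $\sum_m\|\xi_m\|_P<\infty$, where each $\xi_m=\sum_i\Pi_i^Ph_{m,i}$ is nonzero and each $h_{m,i}$ is bounded. Put

$$\xi_{m,Q}=\sum_i\Pi_i^Qh_{m,i},\qquad\xi_Q=\sum_m\frac{\|\xi_m\|_P}{\max(\|\xi_m\|_P,\|\xi_{m,Q}\|_Q)}\,\xi_{m,Q}.$$

The series for $\xi_Q\sqrt q$ converges uniformly in $Q$, and its terms are continuous by Lemma 1(b). Also $\xi_P=\xi$ and $\xi_Q\in\mathcal S(Q)^\perp\subseteq\mathcal T(Q)^\perp$. So $\varphi_Q+\xi_Q$ is a continuous IF with the required value at $P$. ∎

**Proof of Theorem 6.** (a) Halperin's theorem states that the powers of a product of finitely many orthogonal projections converge strongly to the projection onto the intersection of their ranges. Apply it to the operators $I-\Pi_i^P$ on $\mathcal H(P)$. The intermediate iterates have the same limit, since each operator is a contraction that fixes $\varphi^*$.

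(b) By Theorem 5, some continuous IF $\varphi'$ has $\varphi'_P=\varphi^*$. Since $\mathrm{EB}(Q)\le\|\varphi'_Q\|_Q^2$, the limit of suprema is at most $\|\varphi^*\|_P^2$.

For the lower bounds, assume $\varphi^*\ne0$ and take $(Q_k,s_k)\to(P,\varphi^*)$ from Theorem 3. Then

$$\mathrm{EB}(Q_k)\ \ge\ b_k:=\frac{E_{Q_k}[\varphi_{Q_k}s_k]^2}{\|s_k\|_{Q_k}^2}\ \longrightarrow\ \|\varphi^*\|_P^2.$$

This proves the equality.

Next we use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It concerns a one-parameter model that is differentiable in quadratic mean at $0$, with information $I>0$, and a parameter with derivative $\dot\psi$ there. For any estimator sequence and any neighborhood of $0$, the lower limit of the maximal risk $nE(\hat\psi_n-\psi)^2$ is at least $\dot\psi^2/I$.

Fix $r>0$. For large $k$, the bounded submodel through $Q_k$ stays within distance $r$ of $P$ when $|t|$ is small. For this submodel $\dot\psi^2/I=b_k$. Letting $k\to\infty$ gives $\mathrm{MR}(P)\ge\|\varphi^*\|_P^2$.

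(c) Take bounded $a(\mathbf X_i)$ and $b(\mathbf Y_i)$, and a value $\mathbf z$ with $P(\mathbf Z_i=\mathbf z)>0$. Write $1_{\mathbf z}$ for its indicator. The functions

$$\Pi_i^P(1_{\mathbf z}ab)=1_{\mathbf z}\,(a-E_P[a\mid\mathbf z])(b-E_P[b\mid\mathbf z])\tag{19}$$

span a dense subspace of the range of $\Pi_i^P$. The functional

$$\kappa(Q)=E_Q[1_{\mathbf z}ab]-\frac{E_Q[1_{\mathbf z}a]\,E_Q[1_{\mathbf z}b]}{E_Q[1_{\mathbf z}]}$$

vanishes on $\mathscr P$ near $P$. It is a smooth function of four means, and the delta method gives (19) as its IF at $P$.

Fix $\eta>0$. Choose a finite linear combination $\xi$ of the functions (19) with $\|\varphi_P-\xi\|_P^2\le\|\varphi^*\|_P^2+\eta$. Here we take $\varphi$ to be the delta-method IF of $\psi$. By Theorem 5, this choice does not affect $\varphi^*$.

Subtract the corresponding combination of the functionals $\kappa$ from $\psi$. On $\mathscr P$ near $P$, this represents $\psi(Q)$ as $\Phi(E_QG)$, where $G$ is a bounded vector of functions. We may take $\Phi$ to be $C^2$ with compact support. By construction,

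$$\nabla\Phi(E_PG)\cdot(G-E_PG)=\varphi_P-\xi.$$

Let $\hat\psi_n=\Phi(\bar G_n)$, where $\bar G_n$ is the sample mean. Taylor's theorem and the bound $E_Q|\bar G_n-E_QG|^4=O(n^{-2})$ give

$$nE_Q\big(\hat\psi_n-\psi(Q)\big)^2=\operatorname{Var}_Q\big(\nabla\Phi(E_QG)\cdot G\big)+O(n^{-1/2}),$$

uniformly over $Q\in\mathscr P$ near $P$. The variance is continuous in $Q$ and equals $\|\varphi_P-\xi\|_P^2$ at $P$. Thus $\mathrm{MR}(P)\le\|\varphi^*\|_P^2+\eta$ for every $\eta>0$. Together with (b), this proves (c). ∎
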